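# Detecting and Measuring Contagion under Latent Homophily and Unobserved External Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Friends may act alike because they influence each other, because they share hidden traits, or because they respond to the same changing environment. The algebraic tests of Ver Steeg and Galstyan separate the first explanation from the second, and exclude the third by assuming stationary transitions. We remove that assumption. Hidden traits are arbitrary, and each person has an individual response to $r$ unobserved, time-varying factors. We show that order $r$ waves of data are necessary and sufficient to detect contagion of any strength and any pattern of signs. Sufficiency holds for almost every path of continuous factors and for every sequence of discrete regimes. Uniformly over paths, order $r\log(1/\varepsilon)$ waves are necessary and sufficient to determine a time-constant average effect to within $\varepsilon$. The bound on effects extends to time-varying effects, to approximate factor structure, and to finite-sample inference from a single network.

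&nbsp;

The claim that obesity spreads between friends [1] met two lasting objections. One is latent homophily: ties form between people with similar hidden traits [2]. The other is the environment, which acts on both ends of a tie [3]. Ver Steeg and Galstyan (VG) answered the first objection by bounding contagion from below in the presence of arbitrary hidden traits [4]. Their argument needs each person's transition probabilities to be the same at every wave, so a single new law can invalidate it. Their own smoking data rejected the stationary model at every strength of contagion, and they closed by naming external dynamics as a widespread weakness of social network studies.

We treat both objections together. The environment is never observed, it need not recur, and reactions to it may depend on the same traits that create ties. We show that stationarity can be replaced by the requirement that the environment have fewer dimensions than the study has waves, and we find the number of waves needed up to constant factors. The presence of contagion is then decided by an exact algebraic constraint. Its average strength is confined from both sides, to an interval that shrinks exponentially with the number of waves per factor.

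## 1 Model and Method

Alice and Bob take binary actions $A_t,B_t$ at waves $t=0,\dots,T$. Write $X_t=(A_t,B_t)$, and write $A,B$ for the two full histories. The hidden traits $R=(R_A,R_B)$ have an arbitrary joint distribution on an arbitrary space. All probabilities are conditional on a tie from Alice to Bob, and on the realized path of the environment, which the whole population shares. The observed distribution is

$$
P(A,B)=\mathbb E\Big[P(A_0|R)\,P(B_0|R)\prod_{t=1}^T P_t(A_t|A_{t-1},R)\,P_t(B_t|A_{t-1},B_{t-1},R)\Big]. \tag{1.1}
$$

VG's model is the case in which $P_t$ does not depend on $t$. Let $q_t(R,a,b)=P_t(B_t=1|a,b,R)$. The individual and average causal effects of Alice on Bob are

$$
\delta_t(R,b)=q_t(R,1,b)-q_t(R,0,b),\qquad \tau_t(b)=\mathbb E\,\delta_t(R,b).
$$

A model is *non-causal* if every $\delta_t(R,b)$ vanishes almost surely. For a state $x=(a,b)$, let $q(R,x)\in\mathbb R^T$ be the vector with entries $q_t(R,x)$, and let $\bar q(x)=\mathbb E\,q(R,x)$.

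**Definition 1.1.** The *residual* $\rho_r\ge 0$ of a model is given by

$$
\rho_r^2=\min_{\dim\Phi\le r}\ \frac1T\sum_x \mathbb E\,\operatorname{dist}\big(q(R,x),\Phi\big)^2,
$$

where $\Phi$ ranges over subspaces of $\mathbb R^T$. The model has

- *$r$ factors* if $\rho_r=0$;
- *$m$ regimes* if both transition kernels depend on $t$ only through a label $z_t\in\{1,\dots,m\}$;
- *overlap $\kappa>0$* if $P(X_t=x\mid R,X_{0:t-1})\ge\kappa$ for all $x$ and all $t\ge1$.

The analyst knows neither the subspace nor the labels. Stationary models have one factor, and a model with $m$ regimes has $m$ factors. Transitions that are affine in an unobserved $z_t\in\mathbb R^{r-1}$, with coefficients depending on $R$ in any way, have $r$ factors. Overlap forces $\kappa\le1/4$.

A small residual does not require any functional form. Suppose that $q_t(R,x)=f(R,x,Z_t)$, where $f$ is measurable and the $Z_t$ are identically distributed and independent of $R$. Their serial dependence is unrestricted. The bounded kernel $f$ has a singular value expansion $\sum_j s_j u_j(R,x)\psi_j(Z)$. Taking $\Phi$ to be spanned by the vectors $(\psi_j(Z_t))_t$ with $j\le r$ shows that the mean of $\rho_r^2$ over paths is at most $\sum_{j>r}s_j^2$. This tends to zero as $r\to\infty$, uniformly in $T$.

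### 1.1 Two Simple Examples

VG's first test statistic can be written as

$$
(A_3-A_2)(B_3-B_2)\big(1-\mathbf 1\{A_1\ne A_4\}\mathbf 1\{B_1\ne B_4\}\big).
$$

Its mean is zero in every stationary non-causal model. Let all actions be independent, and let a new law raise their means from $1/2$ to $1/2+s$ starting at wave 3. The statistic now has mean $3s^2/4$, although nobody influences anybody.

The second example shows that some limit on the environment is unavoidable. Let $R$ consist of independent uniform signs $\sigma_1,\dots,\sigma_T$, and let $0\le s\le1/4$. Given $R$, draw all actions independently, with $B_0$ and $A_T$ fair and

$$
P(A_{t-1}=1|R)=\tfrac12+\tfrac14\sigma_t,\qquad P(B_t=1|R)=\tfrac12+s\sigma_t. \tag{1.2}
$$

This model is non-causal and has $\rho_1\le2s$. The pairs $(A_{t-1},B_t)$ are independent, $A_{t-1}$ is fair, and $P(B_t=1|A_{t-1})=\frac12+s(A_{t-1}-\frac12)$. Hence $P$ is also the distribution of a stationary model with no hidden traits and causal effect $s$.

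### 1.2 Non-Causal Models

Regard $P$ as a matrix with rows indexed by Alice's histories and columns by Bob's. The following constraint can be checked without knowing the environment.

**Lemma 1.2.** *A non-causal model with $r$ factors satisfies $\operatorname{rank}P\le2\binom{T+2r}{2r}$.*

*Proof.* Here $P(A,B)=\mathbb E[P(A|R)P(B|R)]$, so each row of $P$ lies in the span of the vectors $(P(B|R))_B$. Bob's transitions are given by the two vectors $q(R,0,b)=q(R,1,b)\in\Phi$, and thus by $2r$ coordinates $\lambda(R)$. We have $P(B|R)=P(B_0|R)F_B(\lambda(R))$, where $F_B$ is a polynomial of degree at most $T$ that does not depend on $R$. There are two values of $B_0$ and $\binom{T+2r}{2r}$ monomials, which bounds the dimension of the span. ∎

### 1.3 Finding Useful Observables

To measure contagion we want an observable whose mean is close to $w\cdot\bar q(x)$, for a given $w\in\mathbb R^T$. We try $c\cdot B=\sum_{t\ge 1} c_tB_t$, where $c_t$ is a function of $X_{0:t-1}$ that vanishes unless $X_{t-1}=x$. We call such weights *admissible for $x$*. Conditioning on the past gives

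$$
\mathbb E[c\cdot B]=\mathbb E[c\cdot q(R,x)]. \tag{1.3}
$$

We therefore want $w-c$ to be nearly orthogonal to the factors. The difficulty is that $c_t$ must be chosen before we know when $x$ will recur, and a factor may fade out in the meantime. The next lemma handles every factor space, at the cost of a few exceptional waves.

**Lemma 1.3.** *Let $\Psi\subset\mathbb R^T$ have dimension $d$ and orthogonal projection $\Pi$. Let $0<\kappa\le1/4$ and $0<\varepsilon\le1/2$. There is a set $H(\Psi)$ of at most $17d\kappa^{-1}\log(1/\varepsilon)$ waves with the following property. For each $x$ and each $w$ vanishing on $H(\Psi)$, there are admissible weights such that, in every model with overlap $\kappa$,*

$$
\mathbb E\Big[\varepsilon^{-2}\|\Pi(w-c)\|^2+\tfrac12\|c\|^2\Big]\le 9\|w\|^2/\kappa .
$$

*Proof.* Let $\phi_1,\dots,\phi_T\in\mathbb R^d$ be the rows of a matrix whose columns form an orthonormal basis of $\Psi$. Then $\sum_t\phi_t\phi_t^\top=\mathrm{Id}$. Put $\gamma=\kappa/8$. Starting from $G_T=\varepsilon^2\,\mathrm{Id}$, define backward in time

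$$
h_t=\phi_t^\top G_t^{-1}\phi_t,\qquad g_t=\max(1,h_t),\qquad G_{t-1}=G_t+\frac{\gamma}{g_t}\phi_t\phi_t^\top. \tag{1.4}
$$

Let $H(\Psi)=\{t:h_t>1\}$. Each backward step multiplies the determinant by $1+\gamma h_t/g_t$, which is at least 1 and equals $1+\gamma$ on $H(\Psi)$. Also $G_0\preceq(\varepsilon^2+\gamma)\mathrm{Id}\preceq\mathrm{Id}$. Hence $(1+\gamma)^{|H(\Psi)|}\le\varepsilon^{-2d}$. The size bound follows from $\log(1+\gamma)\ge4\kappa/33$.

Let $I_t=\mathbf 1\{X_{t-1}=x\}$. Starting from $v_0=0$, define forward in time

$$
y_t=\phi_t^\top G_t^{-1}v_{t-1},\qquad c_t=I_ty_t/g_t,\qquad v_t=v_{t-1}+(w_t-c_t)\phi_t. \tag{1.5}
$$

These weights are admissible, and $\|v_T\|=\|\Pi(w-c)\|$. Put $V_t=v_t^\top G_t^{-1}v_t$ and $\zeta_t=y_t^2/g_t$. The Sherman–Morrison formula gives

$$
v_{t-1}^\top G_t^{-1}v_{t-1}=V_{t-1}+\frac{\gamma y_t^2}{g_t+\gamma h_t}\le V_{t-1}+\gamma\zeta_t. \tag{1.6}
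$$

Therefore $V_t-V_{t-1}\le\gamma\zeta_t+Q_t$, where $Q_t=2(w_t-c_t)y_t+(w_t-c_t)^2h_t$. There are three cases.

- If $h_t>1$, then $w_t=0$ and $Q_t=-I_t\zeta_t$.
- If $h_t\le1$ and $I_t=1$, then $c_t=y_t$ and $Q_t\le w_t^2-\zeta_t$.
- If $h_t\le1$ and $I_t=0$, then $Q_t\le2w_ty_t+w_t^2\le\gamma\zeta_t+(1+1/\gamma)w_t^2$.

Set $U_t=V_t+\frac12\sum_{s\le t}I_s\zeta_s$. In all three cases,

$$
U_t-U_{t-1}\le\tfrac12(\kappa/2-I_t)\,\zeta_t+9w_t^2/\kappa. \tag{1.7}
$$

Now $\zeta_1=0$, and for $t\ge2$ the number $\zeta_t\ge0$ is determined by $X_{0:t-2}$. By overlap, the first term on the right of (1.7) has nonpositive mean. Thus $\mathbb E\,U_T\le9\|w\|^2/\kappa$. Finally, $V_T=\varepsilon^{-2}\|v_T\|^2$ and $c_t^2\le I_t\zeta_t$. ∎

## 2 Results

### 2.1 Detecting Contagion

By Lemma 1.2, homophily and external dynamics together produce a rank that is polynomial in $T$. We show that contagion produces an exponential rank, however weak it is and however its sign varies between people.

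An *affine population* consists of a distribution for $R$, initial probabilities, and transition probabilities that are affine functions of $z_t$ with coefficients depending on $R$. Here $z_t$ ranges over an open convex set $\Omega\subset\mathbb R^k$, and all the probabilities lie in $(0,1)$. The population is *contagious* if, for some $z^*\in\Omega$ and some $b$, the individual effect at $z^*$ is nonzero with positive probability.

**Theorem 2.1.** *Let $T=40r+1$.*

*(a) Every non-causal model with $r$ factors has $\operatorname{rank}P<10^{4r}$.*

*(b) Every contagious affine population has $\operatorname{rank}P>10^{4r}$ for Lebesgue-almost every path $(z_1,\dots,z_T)\in\Omega^T$. The same holds almost everywhere within any linear space of paths that contains the constant paths.*

The last clause covers linear trends, seasonal patterns, and shifts at given dates. No genericity is required of the population.

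*Proof.* (a) By Lemma 1.2, the rank is at most $2\binom{42r+1}{2r}\le2(21.5e)^{2r}\le2\cdot3416^r<10^{4r}$.

(b) First take the constant path $z_t=z^*$. Relabel Bob's actions if necessary so that $b=0$. Put $n=20r$, so that $T=2n+1$. Consider the $2^n\times2^n$ submatrix of $P$ in which $A_{2j-1}=a_j$ and $B_{2j}=b_j$ are free for $j=1,\dots,n$, and all other actions are zero. Write $P_A,P_B$ for the two kernels given $R$. By (1.1), the submatrix equals $\mathbb E[\mu(R)\,W(R)^{\otimes n}]$, where $\mu(R)>0$ and

$$
W_{ab'}=P_A(a|0)\,P_A(0|a)\;P_B(b'|a,0)\;P_B(0|0,b').
$$

The $2\times2$ matrix $W$ is obtained from $(P_B(b'|a,0))_{a,b'}$ by positive row and column scalings. So $\det W$ is a positive multiple of $\delta(R,0)$.

The vector $\chi=e_0\otimes e_1-e_1\otimes e_0$ satisfies $(W\otimes W)\chi=(\det W)\chi$ for every $W$. Take a balanced string of $n$ parentheses, and put a copy of $\chi$ on each matched pair of positions. The resulting tensor is an eigenvector of the submatrix, with eigenvalue

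$$
\mathbb E\big[\mu(R)\,(\det W(R))^{10r}\big]>0 .
$$

Read an opening parenthesis as 0 and a closing one as 1. The lexicographically first word in the support of this tensor is the string itself, so different strings give linearly independent tensors. There are $16796$ balanced strings of length 20. By concatenation there are at least $16796^r$ of length $n$. Some minor of order $16796^r$ is therefore nonzero at the constant path.

An affine function with values in $[0,1]$ on $\Omega$ has coefficients bounded in terms of $\Omega$ alone. We may thus take expectations coefficient by coefficient, and the minor is a polynomial in $(z_1,\dots,z_T)$. Its restriction to any linear space containing the constant paths is a nonzero polynomial, which vanishes only on a null set. ∎

Given $M$ independent pairs, the empirical matrix satisfies $\mathbb E\|\hat P-P\|_F^2\le1/M$. Reject when its $10^{4r}$-th singular value exceeds $(M\alpha)^{-1/2}$. By the inequalities of Markov and Weyl, this test has level $\alpha$ in case (a), and its power tends to one in case (b).

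For discrete regimes there are no exceptional paths. The data also reveal at which waves contagion acts.

**Theorem 2.2.** *There is an absolute constant $C$ with the following property. Suppose that two models have $m$ regimes each, have all initial and transition probabilities in $(0,1)$, and give the same $P$. Their label sequences may be unrelated. Then, for each $b$, the sets*

$$
S=\{t:\Pr(\delta_t(R,b)\ne0)>0\}
$$

*of the two models differ in at most $Cm$ waves.*

In particular, contagion that acts at more than $Cm$ waves cannot be imitated by any non-causal model in this class. The proof is in Appendix A.

### 2.2 Measuring Contagion

This subsection uses only overlap and the relation $P(B_t=1|R,X_{0:t-1})=q_t(R,X_{t-1})$. Alice may have unlimited memory, may change arbitrarily over time, and may be influenced by Bob.

**Theorem 2.3.** *Suppose that two models with overlap $\kappa$ give the same $P$. Let $r\ge1$ and $0<\varepsilon\le1/2$. There is a set $H$ of at most $34r\kappa^{-1}\log(1/\varepsilon)$ waves such that, for both values of $b$,*

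$$
\Big(\frac1T\sum_{t\notin H}\big(\tau_t(b)-\tau'_t(b)\big)^2\Big)^{1/2}\le\frac{10}{\sqrt\kappa}\,(\rho_r+\rho'_r+2\varepsilon).
$$

*Proof.* Let $\Phi,\Phi'$ attain the two residuals. Apply Lemma 1.3 to $\Psi=\Phi+\Phi'$, and put $H=H(\Psi)$. Fix $x$ and a unit vector $w$ vanishing on $H$. The vector $q=q(R,x)$ has norm at most $\sqrt T$, so

$$
|(w-c)\cdot q|\le\sqrt T\,\|\Pi(w-c)\|+(1+\|c\|)\operatorname{dist}(q,\Psi). \tag{2.1}
$$

By (1.3), Lemma 1.3 and the Cauchy–Schwarz inequality,

$$
\big|w\cdot\bar q(x)-\mathbb E[c\cdot B]\big|\le\sqrt T\Big(\frac{3\varepsilon}{\sqrt\kappa}+\big(1+\sqrt{18/\kappa}\big)\rho_r\Big)\le5\sqrt{T/\kappa}\,(\rho_r+\varepsilon).
$$

The corresponding inequality holds in the second model. The observable $c\cdot B$ is the same function of the history in both, so its mean is the same. Subtracting and maximizing over $w$ bounds the norm of $\bar q(x)-\bar q'(x)$ outside $H$ by $5\sqrt{T/\kappa}\,(\rho_r+\rho'_r+2\varepsilon)$. Apply this to $x=(1,b)$ and to $x=(0,b)$. ∎

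The proof never recovers the factors, so it needs no condition on their strength or identifiability. The time averages of $\tau_t$ and $\tau_t'$ differ by at most the displayed bound plus $2|H|/T$. Taking $r=\lfloor\sqrt T\rfloor$ and $\varepsilon=1/T$ shows that the time-averaged effect is identified in the limit in any class whose residuals tend to zero uniformly.

Effects of opposite signs can cancel in $\tau_t$. The next result controls the mean square. It also shows that, under overlap, the exceptional paths of Theorem 2.1 can hide very little as $T/r$ grows.

**Theorem 2.4.** *If both models in Theorem 2.3 have $r$ factors, then*

$$
\big|\mathbb E\,\delta_t(R,b)^2-\mathbb E\,\delta'_t(R',b)^2\big|\le32\,\varepsilon\sqrt T
$$

*for all but $68r\kappa^{-1}\log(1/\varepsilon)$ waves.*

*Proof.* We may assume $\varepsilon\sqrt T\le1$. With $\Psi=\Phi+\Phi'$, run two copies $G^1,G^2$ of the backward recursion from $\varepsilon^2\mathrm{Id}$, modified as follows. If $h_t^j>1$ for some $j$, assign wave $t$ to one such copy and update only that copy by (1.4). Otherwise update neither. The determinant argument applies to each copy, so the number of assigned waves is at most the stated number.

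Fix an unassigned wave $t$ and states $x_1,x_2$. Start copy $j$ at $v_t^j=\phi_t$. At later waves assigned to it, apply (1.5) with $w=0$ and $x=x_j$. At all other waves put $c_s^j=0$. Initially $V_t^j=h_t^j\le1$, so (1.7) gives

$$
\mathbb E\big[\varepsilon^{-2}\|v_T^j\|^2+\tfrac12\|c^j\|^2\big]\le1 .
$$

Write $q_s(R,x_j)=\phi_s\cdot\lambda_j(R)$, where $\|\lambda_j\|\le\sqrt T$. Then

$$
c^j\cdot B=q_t(R,x_j)+\xi_j-\beta_j,\qquad \xi_j=\sum_sc_s^j\big(B_s-q_s(R,x_j)\big),\qquad\beta_j=v_T^j\cdot\lambda_j .
$$

Given $R$, the sums $\xi_1,\xi_2$ consist of martingale differences at disjoint sets of waves. They are therefore conditionally centered and orthogonal. Moreover $\mathbb E\xi_j^2\le1/2$ and $\mathbb E\beta_j^2\le\varepsilon^2T$. By Cauchy–Schwarz,

$$
\big|\mathbb E[(c^1\cdot B)(c^2\cdot B)]-\mathbb E[q_t(R,x_1)q_t(R,x_2)]\big|\le2\sqrt{3/2}\,\varepsilon\sqrt T+\varepsilon^2T\le4\varepsilon\sqrt T .
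$$

Thus the two models agree on each such second moment to within $8\varepsilon\sqrt T$. The square $\delta_t^2$ expands into four such products. ∎

### 2.3 The Number of Waves Is Sharp

Fix $\kappa\le1/16$ and $b$. Consider models with overlap $\kappa$ and $\rho_r\le\rho$ whose average effect $\tau_t(b)=\tau$ does not depend on $t$. Individual effects may still vary with $t$ and $R$. Let $\Delta(T,r,\rho)$ be the supremum of $|\tau-\tau'|$ over pairs of such models with the same $P$. This is the uncertainty that remains after observing infinitely many pairs.

**Theorem 2.5.**

*(a) If $T\le r$, every strictly positive $P$ comes from a non-causal model with $r$ regimes and all probabilities in $(0,1)$.*

*(b) For $0\le\rho\le1/2$,*

$$
\tfrac12\max\big\{\rho,\ 9^{-\lceil T/r\rceil}\big\}\ \le\ \Delta(T,r,\rho)\ \le\ \frac{29}{\sqrt\kappa}\Big(\rho+e^{-\kappa T/(68r)}\Big).
$$

So detection takes $\Theta(r)$ waves. For fixed $\kappa$ and $\rho=0$, measurement to a small accuracy $\varepsilon$ takes $\Theta(r\log(1/\varepsilon))$ waves.

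*Proof.* (a) Let $N_\eta$ be the channel that flips each action independently with probability $\eta$. For small $\eta>0$, the vector $N_\eta^{-1}P$ is a positive probability distribution. Draw a hidden history $R$ from it, and let the actors play noisy copies of $R$. Give each wave its own regime.

(b) For the upper bound take $\varepsilon=e^{-\kappa T/(68r)}$. If $\varepsilon>1/2$, the bound exceeds 2 and is trivial. Otherwise $|H|\le T/2$ in Theorem 2.3, which gives $|\tau-\tau'|\le20\sqrt{2/\kappa}\,(\rho+\varepsilon)$.

The lower bound $\rho/2$ is example (1.2) with $s=\rho/2$. For the other lower bound put $L=\lceil T/r\rceil$ and $\pi_j=\frac14+\frac{j}{2L}$ for $j=0,\dots,L$. Lagrange interpolation gives numbers $\ell_j$ such that $\sum_j\ell_jF(\pi_j)=F(0)$ for every polynomial $F$ of degree at most $L$. They satisfy

$$
\Lambda:=\sum_j|\ell_j|\le\sum_j\frac{(3/4)^L(2L)^L}{j!\,(L-j)!}=\frac{(3L)^L}{L!}\le9^L .
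$$

Split $\{1,\dots,T\}$ into at most $r$ intervals of length at most $L$. Independently for each interval, draw a hidden pair $(\pi,\sigma)$ equal to $(\pi_j,\operatorname{sign}\ell_j)$ with probability $|\ell_j|/\Lambda$. For $t$ in that interval, let $A_{t-1}$ be a fresh coin with mean $\pi$, and let $B_t$ have conditional mean $\frac12+\frac14\sigma A_{t-1}$. Let $B_0$ and $A_T$ be fair. The second model replaces $\sigma$ by $-\sigma$.

Both models have overlap $1/16$, and the indicators of the intervals serve as $r$ factors. Since $\sum_j\ell_j=1$, their average effects are $\pm1/(4\Lambda)$.

It remains to compare the distributions on one interval, say of length $l$. Take a pattern $a$ for Alice with $k$ ones, and a pattern $b'$ for Bob. The two probabilities differ by

$$
\frac1\Lambda\Big(\sum_j\ell_j\pi_j^k(1-\pi_j)^{l-k}\Big)\Big(P(b'|a,\sigma=1)-P(b'|a,\sigma=-1)\Big).
$$

The first bracket vanishes if $k\ge1$, and the second vanishes if $k=0$. ∎

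### 2.4 A Single Network

A real study observes overlapping pairs in one network, and contagion makes these pairs dependent. Condition on the graph, all hidden traits, the environment and the initial actions. We need no model of how the ties arose from the traits.

Given the past of the network, the actors choose independently at each wave, and each action has probability at least $\sqrt\kappa$. Each of $M$ actors $i$ names a friend $a(i)\ne i$, and nobody is named more than $D$ times. The actions $Y_{i,t}$ of these $M$ actors satisfy

$$
P(Y_{i,t}=1\mid\text{past})=q_{i,t}(Y_{a(i),t-1},Y_{i,t-1}).
$$

Define $\bar q$, $\tau$ and $\rho_r$ as before, with averages over $i$ in place of expectations over $R$.

**Theorem 2.6.** *Let $1\le r\le T$, $\rho_r\le\rho$, $0<\varepsilon\le1/2$ and $0<\alpha<1$. Suppose that*

$$
M\ge(2D+1)\,\frac{L}{\varepsilon^2},\qquad L=rT\log\frac5\varepsilon+T\log5+\log\frac{2D+3}{\alpha}.
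$$

*For each $x$ there is a set $\mathcal C\subset\mathbb R^T$, determined by the data and by $r,\rho,\kappa,\varepsilon$, such that with probability at least $1-\alpha$ both of the following hold.*

*(i) $\bar q(x)\in\mathcal C$.*

*(ii) For every $u\in\mathcal C$ there is a set $H$ of at most $34r\kappa^{-1}\log(1/\varepsilon)$ waves with*

$$
\Big(\frac1T\sum_{t\notin H}\big(u_t-\bar q_t(x)\big)^2\Big)^{1/2}\le\frac{120}{\kappa}(\rho+\varepsilon).
$$

The proof is in Appendix B. Suppose that $\tau_t(b)$ is constant and $T\ge272r\kappa^{-1}\log(1/\varepsilon)$. Pick $u^1,u^0$ from the sets for $(1,b)$ and $(0,b)$. The two exceptional sets cover at most a quarter of the waves. By Markov's inequality on the other waves, the median over $t$ of $u_t^1-u_t^0$ is within $O((\rho+\varepsilon)/\kappa)$ of $\tau$, with probability at least $1-2\alpha$.

For fixed $\kappa$, $D$ and $\alpha$, this uses $O(r\log(1/\varepsilon))$ waves and $O(r^2\varepsilon^{-2}\log^2(1/\varepsilon))$ actors. When $\rho=0$ and $r$ is fixed, the error is $M^{-1/2}$ up to logarithms.

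## 3 Related work

Shalizi and Thomas showed that latent homophily prevents nonparametric identification of contagion in general [2]. Responses include sensitivity analysis [5, 6] and the recovery of traits from a model of the graph [7]. Mossel and Sridhar detect interactions between non-stationary Hawkes processes by comparing events that occur close together in continuous time [8]. Our setting is VG's [4], with discrete waves and no model for ties. Their equalities come from the partial exchangeability of stationary Markov chains [9]. Appendix A shows how much of that symmetry survives unknown changes of regime.

In panel econometrics, Browning and Carro study mixtures of stationary binary chains [10]. Chernozhukov, Fernández-Val, Hahn and Newey obtain bounds on average effects that can shrink geometrically in $T$ under time homogeneity [11]. Theorem 2.5 gives the corresponding law when time homogeneity fails in an unknown way.

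Classical short-panel methods for unknown factors concern linear models with slopes common to all individuals [12, 13]. Lei and Ross identify counterfactual means under a factor model in short panels, assuming strict exogeneity and an overlap condition on observation patterns [14]. Strict exogeneity fails here, because Bob's action determines which of his transition probabilities is sampled next. Dwivedi et al. allow adaptive treatments in a factor model [15]. They estimate individual-level means, assume i.i.d. time factors, and obtain errors that decay as a power of $T$.

Several of our tools have earlier sources. Rank constraints, and the passage from one parameter value to generic values, are standard for latent class models [16]. The count in Lemma 1.2 has a counterpart for matrix product states [17]. The tensors in Theorem 2.1 are the classical basis of Rumer, Teller and Weyl [18]. The use of replicates to make a square observable also appears in the inflation method [19], and dissociated sets come from additive combinatorics [20].

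The closest predecessor of Lemma 1.3 is the $W$-decorrelation of Deshpande, Mackey, Syrgkanis and Taddy, who also build predictable weights by a least-mean-squares recursion [21]. Their sufficient conditions for small bias require exploration in every direction, or commuting design matrices. The backward recursion (1.4) replaces such conditions by a bound on the number of exceptional waves. Its analysis draws on the energy inequality for least-mean-squares filters [22] and on the determinant argument of Lai and Wei [23].

## 4 Discussion

A changing environment does not prevent the separation of contagion from homophily. Each external factor costs a constant number of waves for detection, and a number proportional to $\log(1/\varepsilon)$ for measurement. Variation left unexplained by the factors enters the uncertainty linearly, so $\rho$ can serve as a sensitivity parameter. By example (1.2), an upper bound on $\rho$ has to be assumed and cannot be read from the data.

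The results determine orders of growth. Our constants are far too large for a study with the four waves that VG analyzed, and the rank test may need an enormous sample. We also keep VG's assumption that Bob's action depends on the past only through the preceding wave.

Two questions remain open. We do not know whether the null set of paths in Theorem 2.1 can be removed for continuous factors. Theorem 2.2 removes it for regimes, and Theorem 2.4 limits what it can hide. The second question is computational. For a known factor space the weights (1.5) take time polynomial in $T$ and $r$, but Theorem 2.6 searches over exponentially many spaces. We do not know a polynomial-time method with the same guarantee.

## Appendix A: Partial Exchangeability with Unknown Regimes

We prove Theorem 2.2 by constructing one observable that isolates contagion under both label sequences. Relabel Bob's actions so that $b=0$.

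For a joint history $h$ that starts at $00$, let $N(h)\in\mathbb Z^{16m}$ count each transition $x\to x'$ within each regime of the first model. Then

$$
P(h|R)=P(X_0=00|R)\,e^{\theta(R)\cdot N(h)},
$$

where $\theta(R)$ lists the logarithms of the joint transition probabilities. Define $N'$ and $\theta'$ in the same way for the second model.

**Flips.** Fix one residue class modulo 3 of the waves $2,\dots,T-1$, and start from the history in which all actions are zero. An *A-flip at $t$* sets $A_{t-1}=1$, and a *B-flip at $t$* sets $B_t=1$. These alter only transitions $t-1$, $t$ and $t+1$. Flips at different waves of the class therefore contribute additively to $N$.

Let the A-flip alone add $u_t$ to $N$, and let the B-flip alone add $v_t$. Each of these vectors has $\ell_1$ norm at most 4. The two flips together add $u_t+v_t+o_t$, where

$$
o_t=[10\to01]+[00\to00]-[10\to00]-[00\to01]
$$

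and the brackets are basis vectors in regime $z_t$. Alice's probabilities cancel in $\theta\cdot o_t$, which leaves

$$
\omega_t(R):=e^{\theta(R)\cdot o_t}=\frac{q_t(R,1,0)\,(1-q_t(R,0,0))}{(1-q_t(R,1,0))\,q_t(R,0,0)} .
$$

This odds ratio equals 1 exactly when $\delta_t(R,0)=0$. It depends on $t$ only through $z_t$.

**Compensation.** Put $y_t=(u_t,v_t,u'_t,v'_t)\in\mathbb Z^d$, where $d=64m$. Call a set of waves *dissociated* if its subsets have distinct sums of the $y_t$. The subset sums of a set of size $n$ have $\ell_1$ norm at most $16n$. A dissociated set therefore satisfies

$$
2^n\le2^d\binom{16n+d}{d}\le\big(2e(1+16n/d)\big)^d,
$$

which forces $n<10d$.

Choose $J_1,J_2,J_3,J_4$ in turn, each a maximal dissociated set among the waves of the class not yet chosen. Call the other waves of the class *spare*. If $t$ is spare, then $J_j\cup\{t\}$ has two distinct subsets with equal sums. Since $J_j$ is dissociated, exactly one of them contains $t$. So there are $F_j,F'_j\subset J_j$ with

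$$
y_t+\sum_{i\in F_j}y_i=\sum_{i\in F'_j}y_i. \tag{A.1}
$$

**A switch for wave $t$.** In the *on* position, make A-flips at $F_1\cup\{t\}$ and B-flips at $F_2\cup\{t\}$. In the *off* position, make A-flips at $F'_1$ and B-flips at $F'_2$. Only wave $t$ ever receives both flips. By (A.1), turning the switch on changes $N$ by exactly $o_t$ and changes $N'$ by exactly $o'_t$.

For a second spare wave $s$, build a switch from $J_3$ and $J_4$. The two switches use disjoint sets of waves, and their four settings give histories $h_{ij}$ with $P(h_{ij}|R)=P(h_{00}|R)\,\omega_s^i\omega_t^j$. Hence

$$
P(h_{11})-P(h_{10})-P(h_{01})+P(h_{00})=\mathbb E\big[P(h_{00}|R)(\omega_s-1)(\omega_t-1)\big].
$$

The same identity, with the same four histories, holds in the second model.

Suppose that $s,t\in S\setminus S'$ and $z_s=z_t$. In the first model $\omega_s=\omega_t$, so the right side is strictly positive. In the second model it is zero, which is a contradiction. Thus $S\setminus S'$ contains at most $m$ spare waves of the class.

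Counting the three classes, the sets $J_j$ and the two end waves gives $|S\setminus S'|\le3(40d+m)+2$. The same bound holds for $S'\setminus S$. ∎

## Appendix B: The Confidence Set

We prove Theorem 2.6.

**Construction.** The $T\times r$ matrices with orthonormal columns have an $\varepsilon/2$-net in operator norm of size at most $(5/\varepsilon)^{rT}$, by the usual volume bound. Let $\mathcal N$ be the set of column spaces of this net. Every rank-$r$ orthogonal projection is within $\varepsilon$ of the projection onto a member of $\mathcal N$. So some $\Phi_*\in\mathcal N$, which does not depend on the data, satisfies

$$
\frac1{MT}\sum_i\operatorname{dist}(q_i(x),\Phi_*)^2\le(\rho+\varepsilon)^2. \tag{B.1}
$$

For each sum $\Psi$ of two members of $\mathcal N$, fix a $1/2$-net $\mathcal W(\Psi)$ of the unit vectors vanishing on $H(\Psi)$. It can be chosen with at most $5^T$ elements.

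For $w\in\mathcal W(\Psi)$, run (1.5) on each pair $(a(i),i)$, with one change. Once $U_{i,t}>\varepsilon^{-2}$, freeze that pair: at all later waves put $c=\zeta=0$ and keep $U$ constant. Inequality (1.7) still holds, and $\|c_i\|^2\le2U_{i,T}$. Define

$$
\hat S(\Psi,w)=\frac1M\sum_ic_i\cdot Y_i,\qquad \beta=30\sqrt T\,(\rho+\varepsilon)/\kappa .
$$

Let $\mathcal C$ consist of the vectors $u$ for which some $\Phi\in\mathcal N$ satisfies

$$
|\hat S(\Phi+\Phi',w)-w\cdot u|\le\beta\quad\text{for all }\Phi'\in\mathcal N\text{ and }w\in\mathcal W(\Phi+\Phi').
$$

We will show that, for each fixed $\Psi\supset\Phi_*$ and $w\in\mathcal W(\Psi)$,

$$
\Pr\big(|\hat S(\Psi,w)-w\cdot\bar q(x)|>\beta\big)\le(2D+3)e^{-L}. \tag{B.2}
$$

Granting this, a union bound shows that with probability at least $1-\alpha$ none of these events occurs for any $\Psi=\Phi_*+\Phi'$ and any $w\in\mathcal W(\Psi)$. Then $\Phi_*$ witnesses $\bar q(x)\in\mathcal C$, which is (i).

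If $u\in\mathcal C$ has witness $\Phi$, then $|w\cdot(u-\bar q(x))|\le2\beta$ for all $w\in\mathcal W(\Phi+\Phi_*)$. The norm of $u-\bar q(x)$ outside $H(\Phi+\Phi_*)$ is therefore at most $4\beta$, which is (ii).

**Size of the weights.** Before freezing, Cauchy–Schwarz and (1.6) give $\zeta_t\le V_{t-1}+\gamma\zeta_t$. Hence $\zeta_{i,t}\le2\varepsilon^{-2}$ at all times.

Each pair shares an actor with at most $2D$ others. The pairs can thus be split into $2D+1$ classes, each consisting of disjoint pairs. For $t\ge2$, condition on the network up to wave $t-2$. The $\zeta_{i,t}$ are then fixed, and the $I_{i,t}$ within a class are independent with means at least $\kappa$. For such an indicator and $0\le s\le1$,

$$
\mathbb E\,e^{s(\kappa/2-I)}\le\exp\big(\kappa(s/2-1+e^{-s})\big)\le1 .
$$

Apply this successively with $s=\varepsilon^2\zeta_{i,t}/2$, and use Markov's inequality. Except with probability $e^{-L}$, the sum of $(\kappa/2-I_{i,t})\zeta_{i,t}$ over a class and over all waves is at most $2L/\varepsilon^2$. By (1.7), except with probability $(2D+1)e^{-L}$,

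$$
\bar U:=\frac1M\sum_iU_{i,T}\le\frac9\kappa+\frac{(2D+1)L}{M\varepsilon^2}\le\frac{10}\kappa. \tag{B.3}
$$

**Bias.** If $U_{i,T}\le\varepsilon^{-2}$, the pair was never frozen, and (2.1) gives

$$
|(w-c_i)\cdot q_i(x)|\le\varepsilon\sqrt{T\,U_{i,T}}+\big(1+\sqrt{2U_{i,T}}\big)\operatorname{dist}(q_i(x),\Psi).
$$

Otherwise $U_{i,T}>\varepsilon^{-2}\ge4$, and the left side is at most $(1+\sqrt{2U_{i,T}})\sqrt T\le2\varepsilon\sqrt T\,U_{i,T}$. Average over $i$ and use (B.1) and (B.3). The bias is at most

$$
\sqrt T\Big(\varepsilon\sqrt{\bar U}+2\varepsilon\bar U+\big(1+\sqrt{2\bar U}\big)(\rho+\varepsilon)\Big)\le25\sqrt T\,(\rho+\varepsilon)/\kappa .
$$

**Noise.** The remaining part of $\hat S-w\cdot\bar q(x)$ is $\Xi/M$, where $\Xi=\sum_{i,t}c_{i,t}(Y_{i,t}-q_{i,t}(x))$. Given the past, the terms at each wave are independent and centered. Hoeffding's lemma shows that $\exp(\pm\varepsilon\Xi-\varepsilon^2\sum_i\|c_i\|^2/8)$ has mean at most 1. Except with probability $2e^{-L}$,

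$$
\frac{|\Xi|}M\le\frac L{M\varepsilon}+\frac{\varepsilon\bar U}4 .
$$

Under (B.3) this is at most $3\varepsilon/\kappa$. Adding the bias proves (B.2). ∎
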